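# A short proof of generalization bounds for deep convolutional networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalization bounds of Long and Sedghi for convolutional networks. Their three bounds were derived from three different theorems on empirical processes. We derive them from one exponential moment inequality, which is proved by subtracting a lower envelope, rescaling, and applying the Cauchy–Schwarz inequality. The argument also removes the logarithm of the sample size from the relative-error bound.

## 1 Introduction

Long and Sedghi (2020) showed that the generalization of a convolutional network can be controlled using its number of parameters and its distance from initialization, with no dependence on the size of the images. Their main theorem has three parts: a relative-error bound, an additive bound for large classes, and an additive bound for small classes.

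Their analysis begins by showing that the loss is a Lipschitz function of the parameters. Most of the difficulty lies in the next step, from this property to uniform convergence. For that step they invoke a theorem of Haussler (1992) for the first part, a theorem of Giné and Guillou (2001) for the second, and Dudley's entropy integral together with a lemma of Talagrand for the third. The elementary alternative, a union bound over one fine cover, loses a factor of $\sqrt{\log n}$ in the additive bounds, where $n$ is the sample size.

In this paper, we prove all three parts from the Chernoff bound for a single function, which we also prove. We use no symmetrization, entropy integral, peeling, or concentration theorem for suprema.

The proof rests on two observations. First, the squared generalization gap divided by the test loss is a *sublinear* functional on nonnegative functions. Second, if we take a small piece of a Lipschitz-parameterized class, subtract its pointwise infimum, and multiply by two, we get another class of the same kind. Together these bound the worst-case exponential moment of the functional by a multiple of its own square root.

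**Related previous work.** Normalizing the gap by the square root of the test loss goes back to Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993; Bartlett and Lugosi, 1999). The use of Lipschitz parameterizations follows Barron et al. (1999) and Long and Sedghi (2020). Our perturbation bound for networks is the usual induction over layers (Bartlett et al., 2017; Neyshabur et al., 2018).

If our recursion were unrolled, it would become a chaining argument (Dudley, 1967) with lower brackets (cf. Ossiander, 1987). Chaining with brackets is known to give parametric rates without logarithms (e.g., Wong and Shen, 1995). Bounding a supremum in terms of itself is familiar from the net argument for operator norms (Vershynin, 2018, Section 4.4). Our contribution is to combine lower envelopes with sublinearity so that the recursion closes after one step, and yields relative and additive bounds together.

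**Related recent work.** Portier (2026) gave an elementary proof of relative deviation bounds by symmetrization. Those bounds involve shatter coefficients, which the hypotheses here do not control. Alon et al. (2026) used a refinement of chaining to obtain rates without logarithms in terms of the fat-shattering dimension.

**Notation.** The sample $S=(z_1,\dots,z_n)$ is drawn independently from a distribution $P$ on a set $Z$. We write
$$\mathbb E_P[g]=\mathbb E_{z\sim P}[g(z)],\qquad \mathbb E_S[g]=\frac1n\sum_{t=1}^n g(z_t),\qquad \Delta(g)=\mathbb E_P[g]-\mathbb E_S[g].$$
Without subscripts, $\mathbb E$ and $\Pr$ refer to the draw of $S$. Throughout, $\delta\in(0,1)$, $a_+=\max(a,0)$, and $O(\cdot)$ hides only absolute constants. The matrix of the convolution with kernel $K$ is $\operatorname{op}(K)$, and it depends linearly on $K$. The operator norm is $\|\cdot\|_2$. Inputs, outputs and feature maps carry the Euclidean norm.

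## 2 Bounds in the basic setting

We begin with the basic theorem. The lemmas of this section will also prove the general one.

### 2.1 The setting and the statement

Inputs $x\in\mathbb R^{d\times d\times c}$ have norm at most $1$. The network has $L$ convolutional layers with kernels $K^{(i)}\in\mathbb R^{k\times k\times c\times c}$, so it has $W=Lk^2c^2$ parameters. Each convolution is followed by an activation that is $1$-Lipschitz and does not increase norms. The output is the inner product of the last feature map with a fixed unit vector.

Fix initial kernels with $\|\operatorname{op}(K_0^{(i)})\|_2=1$, and let $F_\beta$ consist of the functions computed by networks with
$$\sum_{i=1}^L\|\operatorname{op}(K^{(i)})-\operatorname{op}(K_0^{(i)})\|_2\le\beta .$$
The loss $\ell$ takes values in $[0,1]$ and is $\lambda$-Lipschitz in its first argument. Put $\ell_f(x,y)=\ell(f(x),y)$.

**Theorem 2.1** (Long and Sedghi, 2020, Theorem 2.1). *For each $\eta>0$ there is a $C$ with the following property. Let $\beta>0$ and $\lambda\ge1$, and let $P$, $n$ and $\delta$ be arbitrary. With probability at least $1-\delta$, every $f\in F_\beta$ satisfies*
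$$\mathbb E_P[\ell_f]\le(1+\eta)\mathbb E_S[\ell_f]+\frac{C\big(W(\beta+\log(\lambda n))+\log(1/\delta)\big)}{n}$$
*and*
$$\Delta(\ell_f)\le\begin{cases}C\sqrt{\dfrac{W(\beta+\log\lambda)+\log(1/\delta)}{n}}&\text{if }\beta\ge5,\\[3mm] C\left(\beta\lambda\sqrt{\dfrac Wn}+\sqrt{\dfrac{\log(1/\delta)}n}\right)&\text{if }\beta<5.\end{cases}$$

### 2.2 Tools

Fix $P$, $n$ and $W\ge1$.

**Definition 2.2.** For $B>0$, a *$B$-class* is a nonempty family $G=\{g_\theta:\theta\in U\}$ of measurable functions from $Z$ to $[0,1]$, where $U$ is a subset of the closed unit ball of a normed space of dimension at most $W$, and
$$|g_\theta(z)-g_{\theta'}(z)|\le B\|\theta-\theta'\|\qquad\text{for all }\theta,\theta'\in U,\ z\in Z.$$

The suprema and infima over $U$ below can be restricted to a countable dense subset, so they are measurable.

For a bounded function $g\ge0$, define
$$T(g)=\frac{n\,\Delta(g)_+^2}{2\,\mathbb E_P[g]}=n\sup_{s\ge0}\Big(s\Delta(g)-\frac{s^2}{2}\mathbb E_P[g]\Big),$$
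with $0/0=0$, and let $T(G)=\sup_{g\in G}T(g)$. Since $T$ is a supremum of linear functionals,
$$T(g+ah)\le T(g)+aT(h)\qquad\text{for }g,h\ge0\text{ and }a\ge0.\tag{1}$$
If $g$ takes values in $[0,1]$, then $\Delta(g)\le\mathbb E_P[g]\le1$, so $T(g)\le n/2$. Also
$$\Delta(g)\le\sqrt{\frac{2T(g)}n},\qquad \mathbb E_P[g]\le(1+\eta)\mathbb E_S[g]+\frac{(1+\eta)^2}{2\eta}\cdot\frac{T(g)}n,\tag{2}$$
where the second inequality comes from taking $s=2\eta/(1+\eta)$. A bound on $T$ thus gives both additive and relative bounds.

The first lemma is the multiplicative Chernoff bound, with its standard proof (see Maurer, 2003).

**Lemma 2.3.** *For fixed $g:Z\to[0,1]$ and all $t>0$, $\Pr(T(g)>t)\le e^{-t}$. Consequently, $\mathbb E\,e^{T(g)/2}\le2$.*

*Proof.* We may assume $p=\mathbb E_P[g]>0$. For $s\ge0$ we have $e^{-sg}\le1-sg+s^2g/2$, so $\mathbb E_P[e^{-sg}]\le e^{-sp+s^2p/2}$. By independence,
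$$\mathbb E\exp\big(n(s\Delta(g)-s^2p/2)\big)\le1.$$
Take $s=\sqrt{2t/(np)}$. If $T(g)>t$, then $\Delta(g)>sp$ and the exponent exceeds $t$, so Markov's inequality gives the tail bound. Finally, $\mathbb E\,e^{T(g)/2}\le1+\int_0^\infty\frac12e^{t/2}e^{-t}\,dt=2$. ∎

Next we record two operations on classes.

**Lemma 2.4.** *Let $G$ be a $B$-class.*

*(i) $G$ is a union of at most $(1+8B)^W$ families, each of which is a $\frac14$-class.*

*(ii) $G=\{b+2Bh:h\in H\}$ for a function $b:Z\to[0,1]$ and a $\frac12$-class $H$.*

*Proof.* (i) Let $r=1/(4B)$, and take a maximal set of points of $U$ whose pairwise distances exceed $r$. The balls of radius $r/2$ around them are disjoint and lie in a ball of radius $1+r/2$. Comparing volumes, there are at most $(1+2/r)^W=(1+8B)^W$ points. The balls of radius $r$ around them cover $U$. After translating and dilating to the unit ball, the part of $U$ in each one parameterizes a class with Lipschitz constant $Br=\frac14$.

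(ii) Let $b(z)=\inf_\theta g_\theta(z)$. Since $U$ has diameter at most $2$, the functions $h_\theta=(g_\theta-b)/(2B)$ take values in $[0,1]$. They are $\frac12$-Lipschitz in $\theta$. ∎

The next lemma is the main step.

**Lemma 2.5.** *Every $B$-class $G$ satisfies $\mathbb E\,e^{T(G)/4}\le2(5+40B)^W$.*

*Proof.* Let $\Phi(B)$ be the supremum of $\mathbb E\,e^{T(G)/4}$ over all $B$-classes. It is finite because $T\le n/2$.

Let $G'$ be a $\frac14$-class. Lemma 2.4(ii) and (1) give $T(G')\le T(b)+\frac12T(H)$, where the function $b$ and the $\frac12$-class $H$ do not depend on the sample. By Cauchy–Schwarz and Lemma 2.3,
$$\mathbb E\,e^{T(G')/4}\le\sqrt{\mathbb E\,e^{T(b)/2}\cdot\mathbb E\,e^{T(H)/4}}\le\sqrt{2\Phi(1/2)}.$$
Summing over the pieces in Lemma 2.4(i), we get, for every $B$,
$$\Phi(B)\le(1+8B)^W\sqrt{2\Phi(1/2)}.\tag{3}$$
At $B=1/2$, this says that $\sqrt{\Phi(1/2)}\le\sqrt2\cdot5^W$. Substituting back into (3) proves the lemma. ∎

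The three kinds of bound now follow from Markov's inequality.

**Lemma 2.6.** *For each $\eta>0$ there is a $C$, depending only on $\eta$, such that for any $B$-class $G$, with probability at least $1-\delta$, every $g\in G$ satisfies*
$$\mathbb E_P[g]\le(1+\eta)\mathbb E_S[g]+\frac{C\big(W\log(2+B)+\log(1/\delta)\big)}n,\tag{4}$$
$$\Delta(g)\le C\sqrt{\frac{W\log(2+B)+\log(1/\delta)}n},\tag{5}$$
$$\Delta(g)\le C\left(B\sqrt{\frac Wn}+\sqrt{\frac{\log(1/\delta)}n}\right).\tag{6}$$

*Proof.* Take $b$ and $H$ from Lemma 2.4(ii). By Lemmas 2.3 and 2.5, each of the following fails with probability at most $\delta/3$:
$$T(G)\le4W\log(5+40B)+4\log\tfrac6\delta,\qquad T(b)\le\log\tfrac3\delta,\qquad T(H)\le4W\log25+4\log\tfrac6\delta .$$
Suppose that all three hold. The first gives $T(G)=O(W\log(2+B)+\log(1/\delta))$, so (2) yields (4) and (5). If $B\ge1/2$, then $\log(2+B)\le4B^2$, and (5) implies (6). If $B<1/2$, write $g=b+2Bh$ and apply (2) to $b$ and $h$:
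$$\sqrt n\,\Delta(g)\le\sqrt{2T(b)}+2B\sqrt{2T(H)}=O\Big(B\sqrt W+\sqrt{\log(6/\delta)}\Big).$$
For $\delta\le1/2$ we have $\log(6/\delta)\le4\log(1/\delta)$, which gives (6). The boundary case in which $B<1/2$ and the confidence $1-\delta$ is below one half is treated in Appendix A. ∎

### 2.3 Proof of Theorem 2.1

We need one lemma about networks. Fix $1$-Lipschitz maps $\sigma_1,\dots,\sigma_L$ with $\sigma_i(0)=0$. For a tuple of matrices $A=(A_1,\dots,A_L)$, let
$$f_A=\sigma_L\circ A_L\circ\dots\circ\sigma_1\circ A_1,\qquad\|A\|_N=\sum_{i=1}^L\|A_i\|_2 .$$

**Lemma 2.7.** *Let $\nu\ge0$, and suppose that $\|A_i^0\|_2\le1+\nu$ for all $i$. If $A$ and $\tilde A$ are within $\|\cdot\|_N$-distance $\beta$ of $A^0$, and $\|x\|\le\chi$, then*
$$\|f_A(x)-f_{\tilde A}(x)\|\le\chi(1+\nu+\beta/L)^L\,\|A-\tilde A\|_N .$$

*Proof.* Let $\epsilon_i=\|A_i-\tilde A_i\|_2$ and $\epsilon=\sum_i\epsilon_i$. The number $a_i=1+\nu+\|A_i-A_i^0\|_2+\epsilon_i$ is an upper bound on $1$, $\|A_i\|_2$ and $\|\tilde A_i\|_2$. The outputs $x_i,\tilde x_i$ of layer $i$ in the two networks therefore satisfy
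$$\|x_i\|\le\chi a_1\cdots a_i,\qquad\|x_i-\tilde x_i\|\le\epsilon_i\|x_{i-1}\|+a_i\|x_{i-1}-\tilde x_{i-1}\|,$$
where $x_0=\tilde x_0=x$. By induction and the AM–GM inequality,
$$\|x_L-\tilde x_L\|\le\chi a_1\cdots a_L\,\epsilon\le\chi\big(1+\nu+(\beta+\epsilon)/L\big)^L\epsilon .$$
The segment from $A$ to $\tilde A$ stays within distance $\beta$ of $A^0$. Cut it into $j$ equal pieces, apply the last bound to each, and add. This replaces $\beta+\epsilon$ by $\beta+\epsilon/j$. Now let $j\to\infty$. ∎

*Proof (of Theorem 2.1).* Let $A_i=\operatorname{op}(K^{(i)})$ and $A_i^0=\operatorname{op}(K_0^{(i)})$, and absorb the final inner product into $\sigma_L$. These tuples $A$ form a linear space of dimension at most $W$. Use $\theta=(A-A^0)/\beta$ as the parameter. Lemma 2.7, with $\chi=1$ and $\nu=0$, shows that $\{\ell_f:f\in F_\beta\}$ is a $B$-class for $B=\beta\lambda e^\beta$. Apply Lemma 2.6.

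To simplify the result, note that $\log B\le2(\beta+\log\lambda)$ and that
$$\log(2+B)\le2t\qquad\text{whenever }t\ge\max(\log2,\log B).\tag{7}$$
If $\beta\ge5$, then (7) gives $\log(2+B)\le4(\beta+\log\lambda)$, and we use (5). If $\beta<5$, then $B\le e^5\beta\lambda$, and we use (6). The relative-error bound follows from (4) and (7) with $t=2(\beta+\log(\lambda n))$, provided $\beta+\log(\lambda n)\ge1/2$. This can fail only when $n=1$, a case covered in Appendix A. ∎

### 2.4 Comparisons

Lemmas 2.3–2.6 replace all of Appendix A of Long and Sedghi (2020), including the three empirical-process bounds that it quotes without proof. Lemma 2.7 replaces their five perturbation lemmas.

The shortest other proof that we know is assembled from textbook results (see Vershynin, 2018), and it consists of two separate arguments. The relative-error bound comes from a Chernoff bound over a cover at scale $1/n$. For the additive bounds, one shows that the increments are sub-Gaussian, proves Dudley's inequality by summing over a sequence of covers, evaluates the entropy integral up to the diameter of the class, and obtains a tail bound from McDiarmid's inequality or from a tail version of chaining.

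Our proof uses the ingredients of the first of these arguments, a Chernoff bound and a volume estimate. Inequality (1) and the rescaling in Lemma 2.5 make the second argument unnecessary. The conclusion is also stronger, since (4) contains no $\log n$.

## 3 The general bound

### 3.1 The setting

Now inputs have norm at most $\chi$ with probability one, and the output may be a vector. There are $L$ layers, convolutional ones followed by fully connected ones, with $W$ parameters in all. Kernel sizes and numbers of channels may vary. All activations and pooling operations are $1$-Lipschitz and do not increase norms. The loss takes values in $[0,M]$, for a fixed $M$, and is $\lambda$-Lipschitz in its first argument.

Let $A_i$ be the operator matrix of layer $i$ if that layer is convolutional, and its weight matrix otherwise. Fix initial values with $\|A_i^0\|_2\le1+\nu$, and let $\mathcal F_{\beta,\nu}$ consist of the functions computed by networks with $\|A-A^0\|_N\le\beta$. Abbreviate
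$$B=\chi\lambda\beta(1+\nu+\beta/L)^L,\qquad Q=\beta+\nu L+\log(\chi\lambda\beta).$$

**Theorem 3.1** (Long and Sedghi, 2020, Theorem 3.1). *For each $\eta>0$ there is a $C$ with the following property. Let $\beta,\chi,\lambda>0$ and $\nu\ge0$, and let $P$, $n$ and $\delta$ be arbitrary. With probability at least $1-\delta$, every $f\in\mathcal F_{\beta,\nu}$ satisfies all of the following:*
$$\mathbb E_P[\ell_f]\le(1+\eta)\mathbb E_S[\ell_f]+\frac{CM\big(W(Q+\log n)+\log(1/\delta)\big)}n\qquad\text{if }Q+\log n\ge\log2,$$
$$\Delta(\ell_f)\le CM\sqrt{\frac{WQ+\log(1/\delta)}n}\qquad\text{if }B\ge5,$$
$$\Delta(\ell_f)\le C\left(B\sqrt{\frac Wn}+M\sqrt{\frac{\log(1/\delta)}n}\right).$$
*The constant depends only on $\eta$ when $M\ge1$, and only on $\eta$ and $M$ otherwise.*

This statement makes explicit two points that the original leaves implicit: the lower bound on $n$ in the first inequality, and the dependence of $C$ on small $M$. Section 3.3 shows that neither can be omitted.

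### 3.2 Proof of Theorem 3.1

Let $Z$ be the set of examples with $\|x\|\le\chi$, and let $\sigma_i$ comprise the activation and pooling, if any, of layer $i$. The tuples $A$ again form a linear space of dimension at most $W$. With $\theta=(A-A^0)/\beta$, Lemma 2.7 shows that $\{\ell_f/M:f\in\mathcal F_{\beta,\nu}\}$ is a $(B/M)$-class. Apply Lemma 2.6 and multiply by $M$.

Inequality (6) is the third bound. For the other two, first note that
$$\log(2+B/M)\le\big(1+(\log_2(1/M))_+\big)\log(2+B).$$
Since $(1+\nu+\beta/L)^L\le e^{\nu L+\beta}$, we have $\log B\le Q$. Thus (7) with $t=Q+\log n$ turns (4) into the first bound. If $B\ge5$, then $Q\ge\log5$, and (7) with $t=Q$ turns (5) into the second. ∎

### 3.3 Further comparisons

The first bound needs some lower bound on $n$, because for fixed $n$ its right-hand side tends to $-\infty$ as $\beta\to0$. Long and Sedghi derive it from a lemma that is stated for sufficiently large $n$. Our condition holds as soon as $n\ge2/B$. Any positive constant could replace $\log2$, with a corresponding change in $C$.

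To see that $C$ must depend on small $M$, consider the one-weight network $f_\theta(x)=\theta x$, initialized at $0$, with $\beta=\nu=\chi=1$ and $\lambda=2$. Here $B=6$ and $Q=2+\log2$. Let $x=1$, let $y$ be uniform on $\{1,\dots,2n\}$, and list the subsets of this set as $I_1,\dots,I_{4^n}$. Put $M=4^{-n}$ and $\ell(jM,y)=M\,\mathbf 1[y\in I_j]$, interpolating linearly between these points and extending by constants. This loss is $1$-Lipschitz. For every sample, some $\theta\in(0,1]$ has training loss zero and test loss at least $M/2$. For large $n$, this contradicts the first two bounds if $C$ is independent of $M$.

Lemma 2.5 and Markov's inequality give a bound that needs neither qualification. For all values of the parameters, with probability at least $1-\delta$, every $f\in\mathcal F_{\beta,\nu}$ satisfies
$$\mathbb E_P[\ell_f]\le\mathbb E_S[\ell_f]+\sqrt{\frac{8M\,\mathbb E_P[\ell_f]\,\big(W\log(5+40B/M)+\log(2/\delta)\big)}n}.$$

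## A Two boundary cases

This appendix is needed only when $\delta>1/2$ or $n=1$. Let $u=\log(1/\delta)$, and take $b$ and $H$ from Lemma 2.4(ii). By (1) and (2), for all $g\in G$,
$$T(G)\le T(b)+2B\,T(H),\qquad\sqrt n\,\Delta(g)\le V:=\sqrt n\,\Delta(b)+2B\sqrt{2T(H)}.\tag{8}$$

**Lemma 2.6 when $B<1/2$ and $\delta>1/2$.** By (2) and (8), it suffices to find an event of probability at least $1-\delta$ on which $T(G)=O(W)$ and $V\le O(B\sqrt W+\sqrt u)$. Lemma 2.5 gives $\mathbb E\,e^{T(H)/4}\le2\cdot25^W\le e^{4W}$. By the inequalities of Jensen and Markov,
$$\mathbb E\,T(H)\le16W,\qquad\Pr\big(T(H)>16W+4t\big)\le e^{-t}.$$
Let $p=\mathbb E_P[b]$.

Suppose first that $p\le B^2$. With probability at least $1/2$, both $T(b)\le\log4$ and $T(H)\le16W+4\log4$. On this event $\sqrt n\,\Delta(b)\le\sqrt{2pT(b)}\le2B$, and (8) gives both requirements.

Now suppose that $p>B^2$. The first summand of $V$ has mean zero and variance at most $p$. The second has second moment at most $128B^2W$. So $V$ has mean at most $12B\sqrt W$ and standard deviation $\tau\le\sqrt p+12B\sqrt W$. Cantelli's inequality states that $\Pr(V\le\mathbb EV+a\tau)\ge a^2/(1+a^2)$ for $a>0$. Apply it with $a=2\sqrt q$, where $q=1-\delta+B^2<3/4$. With probability at least $q$,
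$$V\le36B\sqrt W+2\sqrt{pq}.$$
Also, $T(H)\le16W+8\log(1/B)$ except with probability $B^2$. Both bounds therefore hold with probability at least $1-\delta$. On that event, $q\le u+B^2$ gives the requirement on $V$. Moreover,
$$T(b)\le\frac{V_+^2}{2p}\le\frac{(36\sqrt W+2)^2}2,\qquad2B\,T(H)\le16W+16B\log(1/B)=O(W),$$
so $T(G)=O(W)$ by (8). ∎

**Theorem 2.1 when $n=1$ and $\beta+\log\lambda<1/2$.** Here $B=\beta\lambda e^\beta\le2\beta$, and $T(H)\le n/2=1/2$ always. By Lemma 2.3, $T(b)\le u$ with probability at least $1-\delta$. On this event, (8) gives $T(G)\le u+2\beta$ and $\Delta(g)\le\sqrt{2u}+4\beta$ for all $g\in G$. The former gives the relative-error bound through (2), and the latter gives the additive bound for $\beta<5$. ∎
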